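# QUERY COMPLEXITY EXPONENTS FOR NONCONVEX CONSTRAINED MULTIOBJECTIVE OPTIMIZATION IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth multiobjective problems in $n\ge2$ variables with at least one inequality constraint, a feasible starting point, and derivatives of order $q+1$ bounded by one. Neither convexity nor a constraint qualification is assumed. We determine the exponent of $1/\varepsilon$ in the worst-case number of oracle calls needed to find a feasible Fritz John point with stationarity error $\varepsilon$ and complementarity error $\varepsilon^{(q+1)/q}$. On a fixed cube, the exponent is $\min\{n-1,q+1\}/q$ for deterministic algorithms and $\min\{n/2,q+1\}/q$ for randomized ones. On $\mathbb R^n$, with a bounded initial objective gap, it is $(q+1)/q$ for both. For Lipschitz gradients on a cube, the exponent 2 of the sequential upper approximation method is therefore optimal among deterministic algorithms exactly when $n\ge3$, and among randomized algorithms exactly when $n\ge4$.

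**Keywords.** Fritz John conditions; Multiobjective minimization; Nonconvex constraints; Oracle complexity; Successive upper approximation methods.

**2020 Mathematics Subject Classification.** 90C29, 90C60, 68Q25.

## 1. INTRODUCTION

A standard way to solve a nonconvex multiobjective program (MOP) from a feasible point is to replace every objective and constraint by a simpler upper estimate, solve the resulting problem, and repeat. The idea goes back to Marks and Wright [15] and includes the moving balls method [3]. Fadil, Ghazi and Roubi [9] developed it for MOP. They prove that cluster points satisfy Fritz John conditions, with no constraint qualification. When the gradients are Lipschitz, their method reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ iterations (see Section 3). We ask whether another algorithm can do better for a given number $n$ of variables.

This question has been studied for one objective without functional constraints. Carmon et al. [7] proved that $\varepsilon^{-2}$ is optimal when $n$ grows with $1/\varepsilon$. The study of fixed dimension began with Vavasis [16] and was continued by Bubeck and Mikulincer [6]. Hollender and Zampetakis [12] showed that $O(\varepsilon^{-(n-1)/2})$ queries suffice on a cube, which is tight for $n=2$, and that the complexity on $\mathbb R^2$ is $\Theta(\varepsilon^{-1})$. The recent preprint [19] shows that gradient descent is optimal for $n\ge7$; see also [20].

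With functional constraints, Cartis, Gould and Toint [8] obtained a dimension-free evaluation bound of the same order as without them. Jiang et al. [13] recovered the unconstrained rates in arithmetic operations under a constraint qualification. We know of no earlier work that determines the complexity with nonconvex constraints in small dimension.

We determine its exponent for every $n\ge2$, every order of smoothness and every size of the domain (Theorem 2.1). For Lipschitz gradients and complementarity error $\varepsilon^2$, the exponents of $1/\varepsilon$ are as follows.

| | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| Cube, deterministic | 1 | 2 | 2 |
| Cube, randomized | 1 | 3/2 | 2 |
| $\mathbb R^n$, deterministic or randomized | 2 | 2 | 2 |

Comparison with [12] shows that a single constraint strictly raises the exponent on the cube for $n=2,3,4$, and doubles it on $\mathbb R^2$.

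Our faster algorithms reduce MOP to local search on a grid, and then use methods of Llewellyn, Tovey and Trick [14] and Aldous [2]. The main work lies in the lower bounds. Hiding a path is a classical device [1, 16, 18], and here the path is a thin feasible tube. The difficulty is that a long tube in a cube must run almost along the level sets of a linear objective, which creates approximate Fritz John points on its wall. We instead use a self-similar objective, in the spirit of Whitney's example [17], whose gradient lines can be very long. The randomized bound also uses tree-indexed paths like those of [4, 10], which were brought to optimization in [6], and Aaronson's resampling argument [1].

Section 2 gives the optimality conditions and the main theorem. Section 3 contains the algorithms. The hard problems are built in Section 4, and the lower bounds are proved in Section 5.

## 2. APPROXIMATE OPTIMALITY CONDITIONS FOR MOP

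Let $I=\{1,\dots,m\}$ and $J=\{1,\dots,p\}$ with $m,p\ge1$. Let $C=[-R,R]^n$ with $1\le R\le\infty$, where $R=\infty$ means $C=\mathbb R^n$. We consider

$$\inf_{x\in X}\ (f_1(x),\dots,f_m(x)),\qquad X=\{x\in C\mid h_j(x)\le0,\ j\in J\}. \tag{P}$$

Fix an integer $q\ge1$.

**Assumption 2.1.** The functions $f_i,h_j$ are of class $C^{q+1}$ on $\mathbb R^n$, and their derivatives of order $q+1$ have operator norm at most 1. A point $x^0\in X$ is given, and $f_1(x^0)-\inf_X f_1\le1$.

Let $\Sigma_{m+p}$ be the unit simplex of $\mathbb R^{m+p}$. For $0<\varepsilon<1$, put

$$r=\varepsilon^{1/q},\qquad N=\frac{\min\{R,1/\varepsilon\}}{r},\qquad T=\frac1{\varepsilon r}.$$

**Definition 2.1.** A point $x\in X$ is an *$\varepsilon$-solution* of (P) if $f_i(x)\le f_i(x^0)$ for all $i\in I$, and there is $(\alpha,\beta)\in\Sigma_{m+p}$ such that

$$\Big\langle\sum_{i\in I}\alpha_i\nabla f_i(x)+\sum_{j\in J}\beta_j\nabla h_j(x),\,z-x\Big\rangle\ge-\varepsilon\|z-x\|\quad\text{for all }z\in C, \tag{2.1}$$

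$$\sum_{j\in J}\beta_j|h_j(x)|\le\varepsilon r. \tag{2.2}$$

With zero right-hand sides, these are the conditions of [9, Theorem 4.1]. The two tolerances are matched by scaling. Replacing each function $g$ by $a^{-(q+1)}g(a\,\cdot)$ preserves the derivative bound, and multiplies the two errors by $a^{-q}$ and $a^{-(q+1)}$.

A *query* at a point of $\mathbb R^n$ returns the derivatives of orders $0,\dots,q$ of all the functions at that point. Only queries are counted. Let $\mathcal Q_{\rm det}$ be the least number of queries with which a deterministic algorithm finds an $\varepsilon$-solution of every problem satisfying Assumption 2.1. Define $\mathcal Q_{\rm rand}$ in the same way for randomized algorithms that succeed on each problem with probability at least $2/3$.

**Theorem 2.1.** *Let $n\ge2$, $q\ge1$ and $0<\delta<1$. There are positive constants $c,c',\varepsilon_0$, depending only on $n,q,\delta$, such that for all $m,p\ge1$, $1\le R\le\infty$ and $0<\varepsilon\le\varepsilon_0$,*

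$$c\,\min\{N^{n-1},T\}^{1-\delta}\le\mathcal Q_{\rm det}\le c'\min\{N^{n-1},T\},$$

$$c\,\min\{N^{n/2},T\}^{1-\delta}\le\mathcal Q_{\rm rand}\le c'\min\{N^{n/2},T\}.$$

*The lower bounds hold even if the objectives are known in advance, a query reveals the germ of the constraints, and the requirement $f_i(x)\le f_i(x^0)$ is dropped.*

For fixed finite $R$, the number $N$ is of order $\varepsilon^{-1/q}$. For $R=\infty$ we have $N=T$. This gives the exponents stated in the abstract.

## 3. UPPER BOUNDING ALGORITHMS FOR MOP

We use the following standard fact. If $x$ locally minimizes a maximum of finitely many $C^1$ functions over $C$, then some convex combination $g$ of the gradients of the active functions satisfies $\langle g,z-x\rangle\ge0$ for all $z\in C$.

### 3.1. Sequential upper approximation

Let $g_y$ denote the Taylor polynomial of degree $q$ of a function $g$ at $y$. Put $\rho(x,y)=\|x-y\|^{q+1}/(q+1)!$ and

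$$\mathscr U_i(x,y)=(f_i)_y(x)-f_i(y)+\rho(x,y),\qquad \mathscr H_j(x,y)=(h_j)_y(x)+\rho(x,y).$$

These regularized Taylor models, as in [5], are upper estimates of $f_i(x)-f_i(y)$ and $h_j(x)$. For $q=1$ they are the models of [9, Example 3.2].

For $y\in X$, let $y^+$ minimize the coercive function $\max_{i,j}\{\mathscr U_i(\cdot,y),\mathscr H_j(\cdot,y)\}+\rho(\cdot,y)$ over $C$. Set

$$w(y)=-\max_{i,j}\{\mathscr U_i(y^+,y),\mathscr H_j(y^+,y)\}.$$

Choose $c_q\in(0,1/3]$ with $3((q+1)!\,c_q)^{q/(q+1)}\le q!$, and let $w_0=c_q\varepsilon r$.

**Proposition 3.1.** *Let $y\in X$ satisfy $f_i(y)\le f_i(x^0)$ for all $i$. Then $w(y)\ge0$, and*

$$f_i(y^+)\le f_i(y)-w(y),\qquad h_j(y^+)\le-w(y)\qquad(i\in I,\ j\in J).$$

*If $w(y)\le w_0$, then $y^+$ is an $\varepsilon$-solution.*

*Proof.* The function minimized by $y^+$ vanishes at $y$, so $\rho(y^+,y)\le w(y)$. The displayed inequalities hold because the models are upper estimates.

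Suppose that $w(y)\le w_0$, and take the multipliers given by the optimality of $y^+$. At $y^+$, the gradients of $\mathscr U_i+\rho$ and $\mathscr H_j+\rho$ differ from those of $f_i$ and $h_j$ by at most $3\|y^+-y\|^q/q!\le\varepsilon$. This proves (2.1). If $\beta_j>0$, then $\mathscr H_j(y^+,y)=-w(y)$. Hence $h_j(y^+)\ge-w(y)-2\rho(y^+,y)\ge-3w_0$, which proves (2.2). □

The following is the algorithm of [9], with a tolerance and a final correction.

**Algorithm 1.** Start with $k=0$.

1. Let $x^{k+1}$ minimize $\max_i\mathscr U_i(x,x^k)$ over the points $x\in C$ with $\mathscr H_j(x,x^k)\le0$ for all $j$.
2. If the minimum is at least $-w_0$, return $(x^k)^+$. Otherwise increase $k$ by one and repeat.

**Theorem 3.1.** *Under Assumption 2.1, Algorithm 1 returns an $\varepsilon$-solution after at most $1+T/c_q$ queries.*

*Proof.* Each iteration uses one query. The iterates are feasible, and every iteration except the last lowers all objectives by more than $w_0=c_q/T$. This bounds their number.

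The point $(x^k)^+$ is admissible in Step 1, with value at most $-w(x^k)$. Thus $w(x^k)\le w_0$ at termination, and Proposition 3.1 applies. □

### 3.2. Reduction to a grid

**Theorem 3.2.** *Under Assumption 2.1 and for $n\ge2$, an $\varepsilon$-solution can be found deterministically with $O(N^{n-1})$ queries, and with probability at least $2/3$ with $O(N^{n/2})$ queries. The constants depend only on $n$ and $q$.*

*Proof.* Put $x^1=(x^0)^+$. By Proposition 3.1, we may assume that $f_i(x^1)\le f_i(x^0)-w_0$ and $h_j(x^1)\le-w_0$ for all $i,j$.

Fix a smooth $\varphi\ge0$, supported in $[-1,1]^n$, whose integer translates sum to one. For each of the functions $g=f_i,h_j$, define

$$\tilde g(x)=\sum_{z\in\mathbb Z^n}\varphi(x/s-z)\,g_{sz}(x).$$

Taylor's theorem gives $|\tilde g-g|=O(s^{q+1})$ and $\|\nabla\tilde g-\nabla g\|=O(s^q)$. Take for $s$ a small constant multiple of $r$, so that these errors are at most $w_0/4$ and $\varepsilon/2$. Define

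$$\tilde X=\{x\in C\mid\tilde h_j(x)\le-w_0/2,\ j\in J\},$$

$$G(x)=\max_i\{\tilde f_i(x)-f_i(x^0)\}+\pi(x),\qquad \pi(x)=\tfrac\varepsilon2\Big(\sqrt{1+\|x-x^1\|^2}-1\Big).$$

Then $x^1\in\tilde X\subset X$ and $G(x^1)\le-3w_0/4$. If $x\in\tilde X$ and $G(x)\le G(x^1)$, then $f_i(x)+\pi(x)<f_i(x^0)$ for all $i$. In particular $\pi(x)<1$, so $\|x-x^1\|<3/\varepsilon$.

Suppose that such a point $x$ is also a local minimizer of $G$ on $\tilde X$. It then locally minimizes $\max_j\{G-G(x),\tilde h_j+w_0/2\}$ over $C$. The resulting multipliers satisfy (2.1), because $\|\nabla\pi\|\le\varepsilon/2$. They satisfy (2.2), because every active constraint has $|h_j(x)|\le3w_0/4$. So $x$ is an $\varepsilon$-solution.

Divide $C\cap\{\|x-x^1\|_\infty\le3/\varepsilon\}$ into closed cells of side at most $s$, with $O(N)$ cells in each direction. The *value* of a cell is the minimum of $G$ on its intersection with $\tilde X$, or $+\infty$ if that intersection is empty. It is determined by $O(1)$ queries. Call two cells neighbors if they meet, and fix an initial cell containing $x^1$. It suffices to find a cell that is no worse than its neighbors and the initial cell, since a minimizer in it is a point $x$ as above.

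*Deterministic search* [14]. Maintain a box $B$ of cells and a best evaluated cell $v\in B$, such that all cells outside $B$ that neighbor $B$ have been evaluated. Begin with the whole grid and the initial cell. Evaluate the slice that bisects the longest side of $B$, update $v$, and evaluate its neighbors. Stop if none is better.

Otherwise move $v$ to its best neighbor. This cell had not been evaluated earlier, so it lies in $B$ and off the slice. Replace $B$ by the part containing it. The longest side halves every $n$ rounds, so the total cost is $O(N^{n-1})$.

*Randomized search* [2]. Let $V=O(N^n)$ be the number of cells, and sample $\lceil\sqrt V\rceil$ of them independently and uniformly. With probability at least $1-e^{-2}$, the sample contains one of the best $\lceil2\sqrt V\rceil$ cells. Start from the best among the sample and the initial cell, and move to a strictly better neighbor while one exists. On that event, this takes $O(\sqrt V)$ moves. □

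## 4. CONSTRUCTION OF HARD PROBLEMS

It is enough to treat $m=p=1$, since objectives and constraints can be repeated. We build a change of variables $x\mapsto(t,y)\in\mathbb R\times\mathbb R^{n-1}$ and call $t$ the *time*. Up to scaling, the objective will be $-t$, and the feasible set will be a tube around a curve $y=\gamma(t)$.

### 4.1. The change of variables

Fix $\sigma\in[1,q+1]$ and a large integer $K$ divisible by 4. Put

$$\Lambda=K^\sigma,\qquad\lambda=\Lambda/K\in[1,K^q],\qquad M=\lfloor12^{-n}K^\sigma\rfloor\ge2.$$

Choose a set of *digits* $\mathcal A\subset3\mathbb Z^{n-1}\cap[-K/4,K/4]^{n-1}$ in one of two ways:

- **(D)** $\sigma\le n-1$ and $\mathcal A=\{0\}$;
- **(R)** $\sigma\le n/2$ and $|\mathcal A|=M$.

The second choice is possible because there are at least $(K/12)^{n-1}\ge M$ candidates. In both cases $M|\mathcal A|\le(K/4)^n$.

Let $\Omega=[0,1]\times[-1,1]^{n-1}$. Its interior contains the disjoint boxes

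$$P_{a,b}=\Big[\frac{2a-1}\Lambda,\frac{2a}\Lambda\Big]\times\frac{b+[-1,1]^{n-1}}K,\qquad1\le a\le M,\quad b\in\mathcal A.$$

It also has room for $(K/4)^n$ disjoint translates of $\Omega/K$. Choose a different one, $\Omega_{a,b}$, for each pair $(a,b)$.

**Lemma 4.1.** *There is a smooth diffeomorphism $\Phi$ of $\mathbb R^n$, equal to the identity outside a compact subset of $\operatorname{int}\Omega$, that maps each $\Omega_{a,b}$ onto $P_{a,b}$ and is affine near $\Omega_{a,b}$ with linear part $\operatorname{diag}(1/\lambda,1,\dots,1)$.*

*Proof.* This is the usual isotopy extension argument [11, Chapter 8]. Dilate all boxes slightly about their centers by the same factor, keeping each family disjoint and interior. Since $n\ge2$, the centers of the first family can be moved to the corresponding centers of the second along smooth paths in $\operatorname{int}\Omega$, without collisions.

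Shrink the boxes of the first family to very small cubes, translate these along the paths, and expand them onto the boxes of the second family. Use affine maps with positive diagonal linear parts throughout. The boxes stay disjoint, so their velocities extend, by cutoff functions, to a smooth time-dependent vector field with compact support in $\operatorname{int}\Omega$. Its flow gives $\Phi$. □

From now on, constants may depend on $n,q,\sigma,K$ and $\Phi$, but on nothing else.

Let $D_i=\operatorname{diag}(\Lambda^i,K^i,\dots,K^i)$, and let $\Psi_0$ be the identity. For $i\ge1$, write $K^i\Omega_{a,b}=u_{a,b}+K^{i-1}\Omega$ and $D_iP_{a,b}=v_{a,b}+D_{i-1}\Omega$, and define

$$\Psi_i(x)=\begin{cases}v_{a,b}+\Psi_{i-1}(x-u_{a,b})&\text{if }x\in K^i\Omega_{a,b},\\ D_i\Phi(x/K^i)&\text{otherwise.}\end{cases}$$

By induction, $\Psi_i$ is a smooth diffeomorphism that maps $K^i\Omega$ onto $D_i\Omega$ and equals $\operatorname{diag}(\lambda^i,1,\dots,1)$ outside a compact subset of the interior of $K^i\Omega$. Indeed, near the boundary of $K^i\Omega_{a,b}$ the two formulas give the same affine map.

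Fix $L\ge1$ and write $\Psi=\Psi_L=(\tau,\upsilon)$, where $\tau$ is the time component. We use the following terms in the $(t,y)$ space.

- The *box of height $L$* is $D_L\Omega$. A box of height $i\ge1$ is a translate of $D_i\Omega$, and the corresponding translates of the $D_iP_{a,b}$ are boxes of height $i-1$.
- The *height of a point* is the least height of a box containing it, or $L$ if there is none.
- A *block* of height $i$ is the projection of a box of height $i$ on the time axis. For $i\ge1$, it consists of $M$ blocks of height $i-1$ and $M+1$ *gaps*, each of length at least $\Lambda^{i-1}$.
- The blocks of height zero are the *leaves* $E_1<\dots<E_S$. Here $S=M^L$ and $E_j=[t_j,t_j+1]$.

Suppose that $\Psi(x)$ has height $i$. Near $x$, up to translations, $\Psi$ equals $D_i\Phi(\cdot/K^i)$ if $i\ge1$, and the identity if $i=0$. Hence, for $1\le k\le q+1$,

$$\|D^k\tau(x)\|=O(\lambda^iK^{-i(k-1)}),\qquad\|D^k\upsilon(x)\|=O(1), \tag{4.1}$$

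$$\big\|D\Psi(x)^{-1}\operatorname{diag}(\lambda^i,1,\dots,1)\big\|=O(1). \tag{4.2}$$

### 4.2. The feasible set

Fix a smooth function $\theta$ that equals 0 on $(-\infty,0]$, equals 1 on $[1,\infty)$, and has positive derivative on $(0,1)$.

**Definition 4.1.** A *track* is a continuous curve $\gamma:\mathbb R\to[-K^L/2,K^L/2]^{n-1}$ that is locally constant outside certain gaps, on each of which it makes a move. A *move* on a gap $[g,g']$ of a block of height $i$ has the form

$$\gamma(t)=y+\theta\Big(\frac{t-g}{g'-g}\Big)(y'-y),$$

where $y$ and $y'$ are within sup-distance $K^i/2$ of the $y$-center of one box of height $i$ over that block. A track also has a designated *end leaf* $E_*=[t_*,t_*+1]$, on which $\gamma$ equals the $y$-center of a box of height zero over $E_*$. Its *tube* is

$$\mathcal T=\{(t,y)\mid t\le t_*+1,\ \|y-\gamma(t)\|\le1\}.$$

Tracks are smooth. During a move in a block of height $i$, the points of the tube have height at most $i$, and $\|\gamma^{(k)}\|=O(K^i\Lambda^{-ik})=O(\lambda^{-ik})$. Since $\lambda\ge1$, it follows that

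$$\|\gamma^{(k)}(t)\|=O(\lambda^{-ik})\quad\text{whenever }(t,y)\in\mathcal T\text{ has height }i,\quad1\le k\le q+1. \tag{4.3}$$

Fix a smooth nondecreasing function $\psi$ with $\psi(u)=4u-1$ for $u\le1/2$ and $\psi(u)=2$ for $u\ge1$. Define

$$F=-\tau,\qquad H=\psi\big(\|\upsilon-\gamma(\tau)\|^2+\theta(\tau-t_*)\big).$$

The function $F$ does not depend on the track, and $H=2$ outside the closed set $\Psi^{-1}(\mathcal T)$.

**Proposition 4.1.** *There are constants $\kappa_0>0$ and $\Gamma\ge1$ with the following property. Put $s=\Gamma r$ and $\kappa=\kappa_0s^{q+1}$, and suppose that*

$$sK^L<R,\qquad\kappa\Lambda^L\le1. \tag{4.4}$$

*Then, for every track, the data*

$$f(x)=\kappa F(x/s),\qquad h(x)=\kappa H(x/s),\qquad x^0=s\Psi^{-1}(t_1,\gamma(t_1))$$

*satisfy Assumption 2.1. If $x\in X$ satisfies (2.1) and (2.2), then $\Psi(x/s)$ lies in $\mathcal T$ and has its time in $E_*$.*

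*Proof.* Since $\lambda\le K^q$, (4.1) gives $\|D^{q+1}F\|=O(1)$.

Consider a point of $\Psi^{-1}(\mathcal T)$ whose image has height $i$. By the chain rule, each derivative of $\gamma\circ\tau$ is a sum of products of some $\gamma^{(k)}$ with $k$ derivatives of $\tau$. By (4.1) and (4.3), each product is $O(\lambda^{-ik}\lambda^{ik})=O(1)$. The derivatives of $\theta(\tau-t_*)$ vanish unless $\tau\in E_*$. In that case $i=0$, so they too are bounded. Thus $\|D^{q+1}H\|=O(1)$ everywhere, and a small $\kappa_0$ gives the derivative bound for $f$ and $h$.

We have $x^0\in C$ and $h(x^0)=-\kappa$. Feasible points have time at most $\Lambda^L$, so $f(x^0)-\inf_Xf\le\kappa\Lambda^L\le1$. This verifies Assumption 2.1.

Now let $x\in X$ satisfy (2.1) and (2.2), and put $(t,y)=\Psi(x/s)$. Feasibility gives $(t,y)\in\mathcal T$ and $\|y-\gamma(t)\|\le1/2$. Suppose that $t<t_*$, and let $i$ be the height of $(t,y)$. With all derivatives taken at $x/s$, define

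$$v=D\Psi^{-1}\big(\lambda^i,\lambda^i\gamma'(t)\big),\qquad v'=D\Psi^{-1}\big(0,\gamma(t)-y\big),$$

where $D\Psi^{-1}$ is the inverse Jacobian. By (4.2) and (4.3), both vectors have norm at most a constant $c_1\ge1$. Moreover,

$$\langle\nabla F,v\rangle=-\lambda^i\le-1,\qquad\langle\nabla H,v\rangle=0,$$

$$\langle\nabla F,v'\rangle=0,\qquad\langle\nabla H,v'\rangle=-8\|y-\gamma(t)\|^2.$$

Both are feasible directions for $C$ at $x$. If $t\ge0$, then $x\in sK^L\Omega\subset\operatorname{int}C$. If $t<0$, then $\Psi$ is diagonal near $x/s$ and the only face of $C$ that can contain $x$ is $x_1=-R$. The vector $v$ points inward from that face, and $v'$ is parallel to it.

Put $\eta=1/(\kappa_0\Gamma^q)$, and choose $\Gamma$ so that $c_1\eta\le1/4$. After rescaling, (2.1) and (2.2) give

$$\langle\alpha\nabla F+\beta\nabla H,d\rangle\ge-\tfrac14\quad(d=v,v'),\qquad\beta|H|\le\tfrac14.$$

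Taking $d=v$ yields $\alpha\le1/4$, hence $\beta\ge3/4$ and $|H|\le1/3$. Since $H=4\|y-\gamma(t)\|^2-1$, we obtain $\|y-\gamma(t)\|^2\ge1/6$. Taking $d=v'$ now yields $-1\ge-1/4$, a contradiction. Therefore $t\in E_*$. □

**Remark 4.1.** These problems have no spurious local solutions. Over $E_*$ the map $\Psi$ is a translation, so the only exact Fritz John point is given by $y=\gamma(t_*)$ and $\theta(t-t_*)=1/4$. It is the global minimizer. Also, $\nabla h\ne0$ on $\{h=0\}$, although this holds with no lower bound uniform in $\varepsilon$.

## 5. LOWER BOUNDS FOR MOP

In Propositions 5.1 and 5.2 we assume (4.4) and consider the problems of Proposition 4.1. We identify a query $x$ with $(t,y)=\Psi(x/s)$, and count the output as one more query. An algorithm can succeed only if this last query lies in the tube and has its time in the end leaf.

For a time $t$ and a leaf $E_j$, let $d(t,j)$ be the least height of a block containing both, or $\infty$ if there is none. At most one block of each height $i$ contains $t$, and it contains $M^i$ leaves. Therefore

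$$\sum_{j=1}^SM^{-d(t,j)}\le L+1. \tag{5.1}$$

### 5.1. Deterministic algorithms

We use choice (D). All boxes are then centered on the time axis, and $M\le K^{n-1}$. Put $c_2=(2K)^{n-1}$.

**Lemma 5.1.** *Let $j<j'$, and let $Z$ be a finite set of points $(t,y)$ such that*

$$c_2\sum_{(t,y)\in Z}\big(M^{-d(t,j)}+M^{-d(t,j')}\big)<1.$$

*Then there is a succession of moves on $[t_j,t_{j'}+1]$, with $\gamma=0$ on $E_j$ and on $E_{j'}$, such that $\|y-\gamma(t)\|>1$ for every $(t,y)\in Z$ with $t$ in this interval.*

*Proof.* Let $\ell=d(t_j,j')$. Put $a_0=0$ and $a_i=K^i/2$ for $i\ge1$. Choose $u$ uniformly in the unit ball of $\mathbb R^{n-1}$. For $i=1,\dots,\ell-1$, make two moves:

- from $a_{i-1}u$ to $a_iu$, in the last gap of the block of height $i$ containing $E_j$;
- from $a_iu$ to $a_{i-1}u$, in the first gap of the block of height $i$ containing $E_{j'}$.

This gives $\gamma(t)=a(t)u$, where $a(t)$ does not depend on $u$, and first rises and then falls.

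Let $(t,y)\in Z$ have its time in the interval, and put $d=\min\{d(t,j),d(t,j')\}\le\ell$. If $d\ge2$, then $t$ lies between the blocks of height $d-1$ containing $E_j$ and $E_{j'}$, so $a(t)\ge K^{d-1}/2$. Comparing volumes, we get

$$\Pr\big(\|y-a(t)u\|\le1\big)\le a(t)^{-(n-1)}\le c_2K^{-d(n-1)}\le c_2M^{-d}.$$

For $d\le1$, the bound $c_2M^{-d}$ is at least 1 and holds trivially. The probabilities sum to less than 1 over $Z$, so some $u$ works. □

**Proposition 5.1.** *With choice (D), a deterministic algorithm that solves all these problems with $Q$ queries satisfies $Q+1\ge S/(2c_2(L+1))$.*

*Proof.* Suppose the contrary. Call a leaf $E_j$ *good* if the sum of $M^{-d(t,j)}$ over the queries made so far is less than $1/(2c_2)$. No query has its time in a good leaf, and a leaf that ceases to be good never becomes good again. By (5.1), at most $2c_2(L+1)(Q+1)<S$ leaves are not good at any stage.

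An adversary maintains a track that agrees with all previous answers, whose end leaf $E_j$ is the first good leaf, and which vanishes from $E_j$ on. Initially $\gamma=0$ and $j=1$.

When a new query arrives, let $E_{j'}$ be the first leaf that is good with this query included. Then $j'\ge j$. If $j'>j$, both leaves are good for the set $Z$ of earlier queries. The adversary extends the track by Lemma 5.1 and makes $E_{j'}$ its end leaf. It then answers the new query using the current track.

The extension preserves the earlier answers. At times before $t_j$ the constraint is unchanged. An earlier query with time at least $t_j$ lies outside both the old and the new tube, so $H=2$ near it in both problems. The starting point is also unchanged.

After the output has been processed, the current problem agrees with the whole run, and no query has its time in the end leaf. The algorithm therefore fails on this problem. □

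### 5.2. Randomized algorithms

We use choice (R). Give every block of height less than $L$ an independent uniform digit from $\mathcal A$. Let $b_i(j)$ be the digit of the block of height $i$ containing $E_j$, and put

$$y_j=\sum_{i=0}^{L-1}K^ib_i(j).$$

This is the $y$-center of a box of height zero over $E_j$.

Let $G_j$ be the gap that separates $E_j$ from $E_{j+1}$ in the smallest block containing both. Define $\gamma$ to start at $y_1$ and to move from $y_j$ to $y_{j+1}$ on $G_j$. Take $E_S$ as the end leaf. These are moves in the sense of Definition 4.1. Indeed, if the common block has height $i$, then $y_j$ and $y_{j+1}$ share their digits of index at least $i$, and the remaining digits contribute at most $(K/4)\sum_{i'<i}K^{i'}\le K^i/2$ in sup norm.

Choose $k$ uniformly from $\{1,\dots,S-1\}$, independently of the digits. Form a second track $\gamma^\dagger$ by resampling the digits of all blocks that lie entirely after $E_k$. Given $k$, the pair $(\gamma,\gamma^\dagger)$ is exchangeable, and the two tracks coincide before $G_k$. The *tail* of either track is the part of its tube from the beginning of $G_k$ on.

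**Lemma 5.2.** *Given $\gamma$, any fixed point $(t,y)$ lies in the tail of $\gamma^\dagger$ with probability at most $3^{n-1}(L+1)/(S-1)$.*

*Proof.* The probability is zero if $t$ precedes $G_1$. Otherwise, let $G_j$ be the last of these gaps that begins at or before $t$. Only indices $k\le j$ contribute, and

$$\gamma^\dagger(t)=(1-\vartheta)y_j^\dagger+\vartheta y_{j+1}^\dagger$$

for some $\vartheta\in[0,1]$ that depends only on $t$.

Fix $k\le j$, and let $j'\in\{j,j+1\}$ be an index whose coefficient is at least $1/2$. At least $d(t_j,k)$ digits of $y_{j'}^\dagger$ have been resampled. Condition on all digits other than the resampled digits of $y_{j'}^\dagger$. In $\gamma^\dagger(t)$, the digit of index $i$ of $y_{j'}^\dagger$ has coefficient $\omega_iK^i$. Here $\omega_i=1$ if the block is shared by $E_j$ and $E_{j+1}$, and otherwise $\omega_i$ is the coefficient of $y_{j'}^\dagger$. Thus $\omega_i\in[1/2,1]$ is nondecreasing in $i$.

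If two choices of these digits differ, and $i$ is the highest index at which they do, the corresponding values of $\gamma^\dagger(t)$ are at sup-distance at least

$$\omega_i\Big(3K^i-\frac K2\sum_{i'<i}K^{i'}\Big)\ge2\omega_iK^i\ge1.$$

At most $3^{n-1}$ such values lie within distance 1 of $y$. The conditional probability is therefore at most $3^{n-1}M^{-d(t_j,k)}$. Average over $k$ and use (5.1). □

**Proposition 5.2.** *With choice (R), a randomized algorithm that solves each of these problems with $Q$ queries and probability at least $2/3$ satisfies $Q+1\ge(S-1)/(3^n(L+1))$.*

*Proof.* Fix the random bits of the algorithm so that it succeeds on the random track $\gamma$ with probability at least $2/3$. Run it on $\gamma$ and on $\gamma^\dagger$, which give the same starting point.

Let $\mathcal E$ be the event that the run on $\gamma$ queries the tail of $\gamma^\dagger$, and let $\mathcal E^\dagger$ be the symmetric event. The queries of the first run are determined by $\gamma$. Lemma 5.2 and exchangeability therefore give

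$$\Pr(\mathcal E)=\Pr(\mathcal E^\dagger)\le\frac{3^{n-1}(Q+1)(L+1)}{S-1}.$$

The two constraints have the same germ at every point outside the two tails. If neither event occurs, the runs are thus identical. Their common output then lies outside the tail of $\gamma$, so the run on $\gamma$ fails. Hence $2/3\le2\Pr(\mathcal E)$, which is the claim. □

### 5.3. Proof of Theorem 2.1

The upper bounds follow from Theorems 3.1 and 3.2.

For the lower bounds, put $e=n-1$ in the deterministic case and $e=n/2$ in the randomized case. Since $1<N\le T\le N^{q+1}$ and $e\ge1$, we can write

$$\min\{N^e,T\}=N^{\sigma_0},\qquad1\le\sigma_0\le\min\{e,q+1\}.$$

Choose $\sigma\in\{1,1+\delta/3,1+2\delta/3,\dots\}$ with $\sigma_0-\delta/3<\sigma\le\sigma_0$. Only finitely many values of $\sigma$ occur. For each of them, fix $K$ so large that $M\ge K^{\sigma-\delta/3}$, and fix $\mathcal A$ and $\Phi$ according to (D) or (R). All constants now depend only on $n,q,\delta$.

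Let $L$ be the largest integer with $K^L\le c_3N$, where $c_3\in(0,1)$ is a small constant. Since $N\ge\varepsilon^{-1/q}$, we have $L\ge1$ for small $\varepsilon$. Moreover,

$$sK^L\le\Gamma c_3\min\{R,1/\varepsilon\},\qquad\kappa\Lambda^L\le\kappa_0\Gamma^{q+1}\frac{(c_3N)^\sigma}T\le\kappa_0\Gamma^{q+1}c_3.$$

So (4.4) holds when $c_3$ is small enough. Finally,

$$S=M^L\ge(c_3N/K)^{\sigma-\delta/3},\qquad L=O(\log N).$$

For small $\varepsilon$, Propositions 5.1 and 5.2 now give

$$Q\ge cN^{\sigma_0-\delta}\ge c\,(N^{\sigma_0})^{1-\delta}.$$

Throughout the argument the objective was fixed in advance, the answers could be germs, and the inequality $f(x)\le f(x^0)$ was not used. This proves the last assertion of the theorem. □

## 6. CONCLUSION

We have determined the query exponent for feasible approximate Fritz John points of smooth constrained MOP in every fixed dimension $n\ge2$, with the tolerances (2.1) and (2.2). It does not depend on the numbers $m,p\ge1$ of objectives and constraints. On $\mathbb R^n$, sequential upper approximation has the optimal exponent already for $n=2$. On a fixed cube, its exponent $(q+1)/q$ is optimal among deterministic algorithms exactly when $n\ge q+2$, and among randomized algorithms exactly when $n\ge2q+2$. Below these dimensions, the grid algorithms of Section 3 attain the optimal exponent.

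Our upper and lower bounds differ by a factor $\varepsilon^{-o(1)}$, and they count queries rather than arithmetic operations. They do not settle the case $p=0$, the case of a uniform constraint qualification, or the case of a looser complementarity tolerance.
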